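# A Short Proof of the Stability of Decentralized Stochastic Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic gradient descent ascent (D-SGDA) solves minimax problems whose data are spread over a network. Its generalization theory rests on a stability theorem of Zhu, Shen, Du and Tao for strongly-convex-strongly-concave losses. That theorem has three parts: a bound for general learning rates, one for fixed rates and one for decaying rates. We give a short, self-contained proof from two one-step inequalities. The fixed-rate and decaying-rate bounds follow by completing a square, with no estimate of the consensus error, and they come out in a stronger form. The general bound is false as printed. We prove it, with its original constants, under a monotonicity condition on the rates, and we give counterexamples when that condition is dropped.

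## 1 Introduction

Adversarial training, generative modelling and AUC maximization all lead to minimax problems. When the data belong to $m$ agents who communicate only with their neighbors, the task is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\qquad F(x,y)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).$$

Agent $i$ holds $n$ independent samples $\xi_{i,1},\dots,\xi_{i,n}$ from $\mathcal D_i$. D-SGDA is run on the resulting dataset $\mathcal S$, so it sees only the empirical objective $F_{\mathcal S}=\frac1{mn}\sum_{i,l}f_i(\cdot\,;\xi_{i,l})$. Algorithmic stability controls the difference between the two objectives at the output.

**Table 1.** Stability bounds proved here. $T$ is the number of iterations and $1-\lambda$ is the spectral gap of the mixing matrix $W$. We put $\omega=\min\{1,1+\lambda_{\min}(W)\}$, so that $\omega\ge1-\lambda$.

| Case | Learning rates | Bound |
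|---|---|---|
| SC-SC | monotone, condition (M) | Eq. (1) |
| SC-SC | fixed, both equal to $\eta$ | $\mathcal O(1/n+\eta/\omega)$, Eq. (4) |
| SC-SC | of orders $t^{-c}$ and $t^{-1}$ | $\widetilde{\mathcal O}(T^{(1-c)/2}/n+T^{1-2c}/\omega)$, Eq. (5) |
| C-C | monotone, condition (M) | Eq. (1) with $\mu=0$ |

The main theorem of Zhu et al. [1, Thm. 2] is such a stability bound. Its proof follows the network average of the iterates. It splits one step into six terms, sums over the binomial number of agents that draw a modified sample, and uses lemmas on expansiveness, consensus and convolution sums. We instead compare the two runs agent by agent, in a norm adapted to the learning rates. Our contributions are as follows.

- *A shorter proof.* One lemma gives both the fixed-rate and the decaying-rate bound, and it needs none of the ingredients just listed. One more lemma, which includes a two-line consensus estimate, gives the general bound. The whole proof is in Appendices A, B and D.
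- *Sharper bounds.* For fixed and decaying rates, $\omega$ replaces the spectral gap. In the $1/n$ term, the ratio of the two rates is replaced by its square root.
- *A correction.* The general bound cannot hold for all schedules (Proposition 1). We supply a sufficient hypothesis.

## 2 Related Work

**Decentralized optimization.** Consensus estimates like the one inside Lemma 1 go back at least to Nedić and Ozdaglar [2]. Yuan, Ling and Yin [3] view decentralized gradient descent as a gradient method on the stacked iterates, which produces the step-size threshold $(1+\lambda_{\min}(W))/L$. Larsson and Michelusi [4] develop a contraction analysis of that iteration. This stacked viewpoint motivates Lemma 2. The monotonicity of saddle operators is due to Rockafellar [5], and norms adapted to the step sizes are standard in variable-metric methods [6].

**Stability and generalization.** We use the framework of Bousquet and Elisseeff [7] and the coupling of Hardt, Recht and Singer [8]. Farnia and Ozdaglar [9] and Lei et al. [10] analyze centralized descent ascent by expanding a squared distance and applying monotonicity, as we do.

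For decentralized minimization, Sun, Li and Wang [11] follow the network average. Richards and Rebeschini [12] and Le Bars et al. [13] track distances agent by agent, and we take that idea from them. The argument of [13] already avoids consensus estimates. However, it needs nonexpansive gradient steps and a positive diagonal in $W$, and neither is available here. Zeng and Lei [14] combine co-coercivity with a neighboring-consensus error, and an error of that kind appears in Lemma 1.

Later minimax analyses allow local updates [15] or Markov sampling [16]. Both give the two players the same rate and keep a consensus term.

## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** The sets $\mathcal X$ and $\mathcal Y$ are closed, convex and contain the initial point $0$. We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and we exclude the trivial case where $\mathcal Z$ is a point. The Euclidean norm is $\|\cdot\|$, and $P$ is the projection onto $\mathcal Z$.

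**Assumption 1 (Lipschitz continuity).** Every $f_i(\cdot\,;\xi)$ is differentiable, with $\|\nabla f_i(z;\xi)\|\le G$ on $\mathcal Z$.

**Assumption 2 (Smoothness).** Every $\nabla f_i(\cdot\,;\xi)$ is $L$-Lipschitz on $\mathcal Z$.

In the *SC-SC case*, every $f_i(\cdot\,;\xi)$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu=\min\{\mu_x,\mu_y\}>0$. The *C-C case* is $\mu=0$.

### 3.2 Decentralized Stochastic Gradient Descent Ascent (D-SGDA)

**Assumption 3 (Mixing matrix).** $W=(w_{ik})\in[0,1]^{m\times m}$ is symmetric and doubly stochastic, and $\lambda=\max\{|\lambda_2(W)|,|\lambda_{\min}(W)|\}$ lies in $(0,1)$.

Put $g_i=(\nabla_xf_i,-\nabla_yf_i)$ and $H_t=\operatorname{diag}(\eta_{x,t}I,\eta_{y,t}I)$, where the rates are positive. Starting from $z_i^0=0$, the algorithm $\mathcal A$ computes

$$z_i^{t+1}=P\big((Wz^t)_i-H_t\,g_i(z_i^t;\xi_{i,j_t(i)})\big),\qquad (Wz^t)_i=\sum_kw_{ik}z_k^t.$$

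The indices $j_t(i)$ are independent and uniform in $\{1,\dots,n\}$. The output is $\mathcal A(\mathcal S)=\bar z^T$, where $\bar z^t=\frac1m\sum_iz_i^t$.

### 3.3 Generalization Gap

The weak and strong primal-dual risks of a random point $(x,y)$ are

$$\sup_{y'}\mathbb EF(x,y')-\inf_{x'}\mathbb EF(x',y)\qquad\text{and}\qquad\mathbb E\Big[\sup_{y'}F(x,y')-\inf_{x'}F(x',y)\Big].$$

Subtracting the same expressions with $F_{\mathcal S}$ in place of $F$, at $(x,y)=\mathcal A(\mathcal S)$, gives the gaps $\epsilon^w_{gen}$ and $\epsilon^s_{gen}$.

### 3.4 Algorithmic Stability

Two datasets are *neighbors* if they differ in at most one sample at each agent. The *argument stability* $\epsilon$ is the supremum of $\mathbb E_{\mathcal A}\|\mathcal A(\mathcal S)-\mathcal A(\mathcal S')\|$ over all neighbors.

**Theorem 1 (Connection; [1, Thm. 1], after [10]).** *Under Assumption 1, $\epsilon^w_{gen}\le\sqrt2\,G\epsilon$. In the SC-SC case under Assumptions 1 and 2, also $\epsilon^s_{gen}\le G\sqrt{2+2L^2/\mu^2}\,\epsilon$.*

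Appendix C contains a proof for completeness. The stability proof does not use this theorem.

## 4 Theoretical Results on D-SGDA

Throughout, we write

$$\alpha_t=\max\{\eta_{x,t},\eta_{y,t}\},\quad\beta_t=\min\{\eta_{x,t},\eta_{y,t}\},\quad\gamma=\frac{L\mu}{L+\mu},\quad\sigma_t=\sum_{k=0}^{t-1}\alpha_k\lambda^{t-1-k}.$$

### 4.1 Results on Strongly-Convex-Strongly-Concave Case

The general bound uses the following condition:

$$\mu\beta_t\le1,\quad\text{and the sequences }\ \alpha_t,\ \ \alpha_t/\eta_{x,t},\ \ \alpha_t/\eta_{y,t}\ \text{ are nonincreasing.}\tag{M}$$

Its first requirement follows from the step-size restriction in [1, Lemma 1]. The others hold, for example, for all nonincreasing rates with a constant ratio.

**Theorem 2 (Argument Stability).** *Let Assumptions 1–3 hold in the SC-SC case. Under (M),*

$$\epsilon\le\sum_{k=0}^{T-1}\alpha_k\Big(\frac{2G}n+4GL\sigma_k\Big)\prod_{j=k+1}^{T-1}(1-\gamma\beta_j).\tag1$$

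*The next two bounds do not require (M).*

**a.** *For any fixed rates,*

$$\epsilon\le\frac{2G}{\gamma\beta}\Big(\frac{2\alpha^2L}{1-\lambda}+\frac\alpha n\Big).\tag2$$

**b.** *Let one player use $\beta_t=\frac1{\mu(t+1)}$ and the other $\alpha_t=\frac1{\mu(t+1)^c}$, where $0<c\le1$. With $a=\frac L{L+\mu}$,*

$$\epsilon\le\frac{2G}{\mu nT^a}\sum_{k=0}^{T-1}(k+1)^{a-c}+\frac{4GL}{\mu^2T^a}\sum_{k=1}^{T-1}(k+1)^{a-c}\frac{C_\lambda}{k^c},\tag3$$

*where $C_\lambda=\frac{(c/e)^c}{\lambda(\ln(1/\lambda))^c}+\frac{2/e+2^c}{\lambda\ln(1/\lambda)}$.*

These are the three bounds of [1, Thm. 2], with the same constants. There the first numerator of $C_\lambda$ is printed as $(k/e)^c$. We never use that summand, so either reading is covered.

**Remark 1.** **(i) Bound analysis and comparison.** The proof gives more than (2) and (3). In cases a and b respectively,

$$\epsilon\le\frac{2G}{\mu n}\sqrt{\frac\alpha\beta}+\frac{4GL\alpha^2}{\omega\mu\beta},\tag4$$

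$$\epsilon\le\frac{2G}{\mu n}T^{(1-c)/2}+\frac{8GL}{\omega\mu^2T}\sum_{k=1}^{T-1}\frac{(k+1)^{1-c}}{k^c}.\tag5$$

**(ii) Effect of topology.** If $W$ is positive semidefinite, then $\omega=1$, and (4) and (5) do not depend on the network.

In [1], bound (1) is stated without a hypothesis on the rates. It cannot be proved in that generality.

**Proposition 1 (Counterexamples).** *Bound (1) fails for some schedule with $\alpha_t$ constant, and for some schedule with $\eta_{x,t}=\eta_{y,t}$. Both schedules satisfy the restriction $\frac{L+\mu}2\alpha_t^2\le\beta_t\le\frac1{2\gamma}$ of [1, Lemma 1].*

**Remark 2.** Two steps of the original argument are invalid, and our proof uses neither. The first applies the co-coercivity inequality for convex gradients to $g_i$. That inequality fails for $f=\frac\mu2(x^2-y^2)+xy$ with small $\mu$. The second replaces an average of projections by the projection of the average.

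**Generalization gap.** By Theorem 1, each of (1)–(5) yields a bound on both gaps.

### 4.2 Results on Convex-Concave Case

The proof of (1) does not use $\mu>0$. It therefore also gives the bound of [1, Thm. 4] under (M).

**Corollary 1 (Argument Stability).** *In the C-C case, under Assumptions 1–3 and (M), $\epsilon\le\sum_{k<T}\alpha_k(2G/n+4GL\sigma_k)$.*

## 5 Conclusion

The stability of D-SGDA follows from monotonicity once the runs are compared agent by agent in a suitable norm. For fixed and decaying rates, the agents never need to be shown to agree with one another.

**Limitation.** Condition (M) is sufficient for (1), but we do not characterize all schedules for which (1) holds. In particular, for $c<1$ we prove (3) directly and make no claim about (1) for that schedule. We do not revisit the optimization or nonconvex results of [1].

## References

[1] M. Zhu, L. Shen, B. Du, D. Tao. Stability and generalization of the decentralized stochastic gradient descent ascent algorithm. NeurIPS, 2023. arXiv:2310.20369.

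[2] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. IEEE Trans. Automat. Control, 2009.

[3] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

[4] E. G. Larsson, N. Michelusi. Unified analysis of decentralized gradient descent: a contraction mapping framework. arXiv:2503.14353, 2025.

[5] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. Proc. Sympos. Pure Math. 18, 1970.

[6] P. L. Combettes, B. C. Vũ. Variable metric forward–backward splitting with applications to monotone inclusions in duality. Optimization, 2014.

[7] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[8] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[9] F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: stability of gradient-based minimax learners. ICML, 2021.

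[10] Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.

[11] T. Sun, D. Li, B. Wang. Stability and generalization of decentralized stochastic gradient descent. AAAI, 2021.

[12] D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.

[13] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML, 2024.

[14] S. Zeng, Y. Lei. Stability and generalization analysis of decentralized SGD: sharper bounds beyond Lipschitzness and smoothness. ICML, 2025.

[15] M. Zhu, Y. Sun, L. Shen, B. Du, D. Tao. Stability and generalization for distributed SGDA. arXiv:2411.09365, 2024.

[16] J. Wang, Z. Wen, P. Luo, D. Li, T. Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026.

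# Appendix

## A Notation

**The operator.** Each $g=g_i(\cdot\,;\xi)$ is bounded by $G$, is $L$-Lipschitz, and satisfies

$$\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2.\tag6$$

To see (6), add the four convexity and concavity inequalities that compare $f_i$ at $(x',y)$ and $(x,y')$ with its linearizations at $z$ and $z'$. It follows that $\mu\le L$ and $\mu\operatorname{diam}\mathcal Z\le2G$.

**The norm.** Define $(u,v)_t=\alpha_t\langle u,H_t^{-1}v\rangle$, with norm $|\cdot|_t$, and put $\kappa_t=\alpha_t/\beta_t$. Then

$$\|v\|\le|v|_t\le\sqrt{\kappa_t}\,\|v\|,\qquad|H_tv|_t\le\alpha_t\|v\|,\qquad(u,H_tv)_t=\alpha_t\langle u,v\rangle.\tag7$$

The projection $P$ acts on $x$ and $y$ separately, so it is nonexpansive for $|\cdot|_t$.

**The coupling.** Run the algorithm on two neighboring datasets with the same indices. Call the iterates $z_i^t$ and $\dot z_i^t$, and put $d_i^t=z_i^t-\dot z_i^t$. Let $\Delta_i^t$ be the difference of the two operator values used by agent $i$ at time $t$. Then $\|\Delta_i^t\|\le2G$, and

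$$|d_i^{t+1}|_t\le|(Wd^t)_i-H_t\Delta_i^t|_t,\qquad\Delta_i^t=g(z_i^t)-g(\dot z_i^t)+e_i^t,\tag8$$

where $g$ is the operator drawn in the first run. The error $e_i^t$ has norm at most $2G$ and vanishes unless the modified sample is drawn. Given the past, its expected norm is therefore at most

$$b:=2G/n.$$

In Appendices B and D, **$\mathbb E$ also averages over a uniformly random agent $i$**. The expected distance between the two outputs is at most $\mathbb E\|d_i^T\|$, so it suffices to bound this quantity. Within a single step we often drop the index $t$.

## B Important Lemmas

**Lemma 1 (First moment).** *If $\mu\beta_t\le1$, then*

$$\mathbb E|d_i^{t+1}|_t\le(1-\mu\beta_t)\,\mathbb E|d_i^t|_t+\alpha_tb+\alpha_tGL\big(2(1+\lambda)\sigma_t+\alpha_t\big).$$

*Proof.* Put $u=(Wz)_i$, $\dot u=(W\dot z)_i$, $v=u-\dot u$ and $D=g(u)-g(\dot u)$. Since $\|D\|^2\le2G\cdot L\|v\|$, (6) and (7) give

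$$|v-HD|^2\le|v|^2+2|v|\big(\alpha^2GL-\mu\beta|v|\big)\le\big((1-\mu\beta)|v|+\alpha^2GL\big)^2.$$

Replacing $\Delta_i$ by $D$ in (8) therefore yields

$$|d_i^{t+1}|\le(1-\mu\beta)|v|+\alpha^2GL+\alpha L\big(\|z_i-u\|+\|\dot z_i-\dot u\|\big)+\alpha\|e_i\|.$$

Double stochasticity gives $\mathbb E|v|\le\mathbb E|d_i|$. It remains to show $\mathbb E\|z_i-u\|\le(1+\lambda)G\sigma_t$, since the same argument applies to the second run.

Let $R_t$ be the root mean square over $i$ of $\|z_i^t-\bar z^t\|$. A mean minimizes the mean squared distance, and $\|z_i^{t+1}-\bar z^t\|\le\|(Wz^t)_i-\bar z^t\|+\alpha_tG$ because $\bar z^t\in\mathcal Z$. Hence $R_{t+1}\le\lambda R_t+\alpha_tG$, so $R_t\le G\sigma_t$. Finally, $I-W$ annihilates constant vectors and has norm at most $1+\lambda$. ∎

**Lemma 2 (Second moment).** *Write $[d]_t=(\mathbb E|d_i|_t^2)^{1/2}$. Suppose $0<\mu\beta_t\le\frac12$ and $[d^t]_t\le\sqrt{\kappa_t}\,b/\mu+h$ for some $h\ge0$. Then*

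$$[d^{t+1}]_t\le\sqrt{\kappa_t}\,\frac b\mu+(1-\mu\beta_t)h+\frac{4GL\alpha_t^2}\omega.$$

*Proof.* For $-1<w\le1$ and any vectors $p,q$,

$$|wp-q|^2=|p|^2-2(p,q)+\frac2{1+w}|q|^2-\frac{1-w}{1+w}\,\big|(1+w)p-q\big|^2.$$

Drop the last term and apply this in an orthonormal eigenbasis of $W$. By (7) and (8),

$$[d^{t+1}]^2\le[d^t]^2-2\alpha\,\mathbb E\langle d_i,\Delta_i\rangle+\frac{2\alpha^2}\omega\,\mathbb E\|\Delta_i\|^2.$$

Put $r=(\mathbb E\|d_i^t\|^2)^{1/2}$, $U=\sqrt\kappa\,b/\mu+h$ and $r_0=U/\sqrt\kappa$. Then $r\le U$ and $b\le LU$. The three terms satisfy

$$[d^t]^2\le\kappa\min\{r,r_0\}^2,\qquad\mathbb E\langle d_i,\Delta_i\rangle\ge\mu r^2-br,\qquad\mathbb E\|\Delta_i\|^2\le2G(Lr+b)\le4GLU.$$

Consider the function $r\mapsto\kappa\min\{r,r_0\}^2+2\alpha(br-\mu r^2)$. It increases on $[0,r_0]$ because $\kappa\ge2\alpha\mu$, and it decreases afterwards because $r_0\ge b/\mu$. Its value at $r_0$ is $U^2-2\mu\beta Uh$. Therefore

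$$[d^{t+1}]^2\le U^2+2U\Big(\frac{4GL\alpha^2}\omega-\mu\beta h\Big)\le\Big(U-\mu\beta h+\frac{4GL\alpha^2}\omega\Big)^2.\qquad∎$$

## C Proof of the Connection

*Proof of Theorem 1.* Obtain $\mathcal S^{(l)}$ by resampling the $l$-th sample of every agent. Then $\mathcal A(\mathcal S^{(l)})$ has the law of $\mathcal A(\mathcal S)$ and is independent of $(\xi_{i,l})_i$. So for any fixed continuous $\phi:\mathcal Z\to\mathcal Z$,

$$\big|\mathbb E(F-F_{\mathcal S})(\phi(\mathcal A(\mathcal S)))\big|\le\frac Gn\sum_{l=1}^n\mathbb E\big\|\phi(\mathcal A(\mathcal S^{(l)}))-\phi(\mathcal A(\mathcal S))\big\|.$$

For the weak gap, apply this to $\phi(x,y)=(x,y')$ and to $\phi(x,y)=(x',y)$. Add the two bounds and use $\|x\|+\|y\|\le\sqrt2\,\|(x,y)\|$.

For the strong gap, let $y^*$ and $x^*$ be the best-response maps of $F$. Then

$$\epsilon^s_{gen}\le\mathbb E(F-F_{\mathcal S})(x,y^*(x))+\mathbb E(F_{\mathcal S}-F)(x^*(y),y).$$

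The same argument applies, with an extra factor $\sqrt{1+L^2/\mu^2}$, because both maps are $L/\mu$-Lipschitz. Indeed, for $y_j=y^*(x_j)$, optimality and strong concavity give

$$\mu\|y_1-y_2\|^2\le\langle\nabla_yF(x_1,y_2)-\nabla_yF(x_2,y_2),y_1-y_2\rangle\le L\|x_1-x_2\|\,\|y_1-y_2\|,$$

and the case of $x^*$ is symmetric. ∎

## D Proof in the Strongly-Convex-Strongly-Concave Case

### D.1 General Learning Rates

Put $\delta_t=\mathbb E|d_i^t|_t$. Since $\delta_0=0$ and $\gamma\beta_t\le1$, bound (1) follows from

$$\delta_{t+1}\le(1-\gamma\beta)\delta_t+\alpha b+4\alpha GL\sigma.\tag9$$

Condition (M) gives $|\cdot|_{t+1}\le|\cdot|_t$ and $(1-\lambda)\sigma\ge(1-\lambda^t)\alpha$. So Lemma 1 implies

$$\delta_{t+1}\le(1-\mu\beta)\delta_t+\alpha b+\alpha GL\big(4\sigma+(2\lambda^t-1)\alpha\big).\tag{10}$$

As $\gamma\le\mu$, this proves (9) when $\lambda^t\le\frac12$.

To keep the constant $4$ at earlier times, put $s=\lambda^{-t}-1\in[0,1)$. The triangle inequality in (8) gives

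$$\delta_{t+1}\le(1+\alpha L)\delta_t+\alpha b,\qquad\delta_t\le2G\sum_{k<t}\alpha_k\le2G\big((1+s)\sigma-s\alpha\big).\tag{11}$$

The last step holds because $(1+s)\sigma-\sum_{k<t}\alpha_k=\sum_{k<t}\alpha_k(\lambda^{-k-1}-1)\ge s\alpha$.

Average (10) and the first inequality of (11) with weights $s^2$ and $1-s^2$. Use $2\lambda^t-1\le1-s$ and the Cauchy–Schwarz bound $\gamma\le s^2\mu+(1-s)^2L$. This gives

$$\delta_{t+1}\le(1-\gamma\beta)\delta_t+\alpha b+\alpha L\Big[2(1-s)\delta_t+s^2G\big(4\sigma+(1-s)\alpha\big)\Big].$$

By the bound on $\delta_t$ in (11), the bracket is at most $4G\sigma-Gs(1-s)(4-s)\alpha\le4G\sigma$. This proves (9). ∎

### D.2 Fixed Learning Rates

Take $h=4GL\alpha^2/(\omega\mu\beta)$. If $\mu\beta\le\frac12$, Lemma 2 shows that the bound $[d^t]\le\sqrt\kappa\,b/\mu+h$, which holds at $t=0$, is preserved at every step. If $\mu\beta>\frac12$, then $h\ge2G/\mu\ge\operatorname{diam}\mathcal Z$. In both cases (4) holds. It implies (2) because $\gamma\le\mu$, $\sqrt\kappa\le\kappa$ and $\omega\ge1-\lambda$. ∎

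### D.3 Decaying Learning Rates

For $T=1$, (8) gives $\epsilon\le\alpha_0b=b/\mu$, which is both (3) and (5). Let $T\ge2$, and put

$$\theta=1-c,\qquad K=\frac{8GL}{\omega\mu^2},\qquad q_k=(k+1)^\theta k^{\theta-1},\qquad Q_t=\sum_{k=1}^{t-1}q_k.$$

Here $\kappa_t=(t+1)^\theta$. Bound (5) follows from the claim

$$[d^t]_{t-1}\le t^{\theta/2}\,b/\mu+KQ_t/t\qquad(t\ge2).$$

For $t=2$, the diameter bound gives $[d^2]_1\le2^{\theta/2}\cdot2G/\mu\le KQ_2/2$. Suppose the claim holds at $t$. Since $|\cdot|_t\le(1+1/t)^{\theta/2}|\cdot|_{t-1}$, Lemma 2 applies with $h=(1+\frac\theta{2t})KQ_t/t$. It gives

$$[d^{t+1}]_t\le(t+1)^{\theta/2}\frac b\mu+\frac K{t+1}\Big(Q_t+\frac{\theta Q_t}{2t}+\frac{(t+1)^{2\theta-1}}2\Big).$$

We have $\theta Q_t\le t^\theta\cdot\theta\sum_{k=1}^{t-1}k^{\theta-1}\le t^{2\theta}$. So each of the last two terms in the parentheses is at most $q_t/2$, and the claim holds at $t+1$.

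It remains to compare (5) with (3). Since $(j/T)^a\ge j/T$ for $j\le T$, the right side of (3) is at least

$$\frac b{\mu T}\sum_{j=1}^Tj^\theta+\frac{4GLC_\lambda}{\mu^2}\cdot\frac{Q_T}T.\tag{12}$$

Pairing $j$ with $T+1-j$, whose product is at least $T$, gives $\frac1T\sum_jj^\theta\ge T^{\theta/2}$. Also $C_\lambda\ge(2/e+2^c)/(1-\lambda)$, because $\lambda\ln(1/\lambda)\le1-\lambda$.

- If $c\ge\frac12$, then $C_\lambda\ge2/\omega$, so (12) is at least the right side of (5).
- If $c<\frac12$, then every $q_k\ge1$, so (12) is at least $2G/\mu\ge\operatorname{diam}\mathcal Z$.

This proves (3) and completes the proof of Theorem 2. ∎

## E Counterexamples for Unrestricted Learning Rates

*Proof of Proposition 1.* Take two agents with $w_{11}=w_{22}=\frac34$, so that $\lambda=\frac12$. Let $\mathcal X=\mathcal Y=[-1,1]$ and

$$f_i(x,y;\xi)=\tfrac\mu2(x^2-y^2)+xy-\xi x,\qquad\xi\in\{0,1\},\quad0<\mu\le\tfrac12.$$

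Then $g_i(z;\xi)=Mz-(\xi,0)$, where $M(x,y)=(\mu x+y,\mu y-x)$. We may take $L=\frac32$ and $G=3$.

Let $\mathcal S'$ consist of zeros, so that its run stays at $0$. Let $\mathcal S$ contain a single $1$ at each agent. Each schedule repeats one of the following rounds $J$ times.

1. Take $\lfloor\pi n\rfloor$ steps with $(\eta_x,\eta_y)=(\frac1n,\frac1{4n})$, then $\lfloor\pi n/2\rfloor$ steps with rates $(\frac1n,\frac1n)$.
2. Take $\lfloor\pi n\rfloor$ steps with rates $(\frac1n,\frac1n)$, then one *unit step* with rates $(1,1)$.

For $n\ge4$, both schedules satisfy the restriction in the proposition, and $\sum_t\alpha_t\le5J$.

*The claimed bound is at most linear in $J$.* Expand $\sum_k\alpha_k\sigma_k$ as a sum over pairs of steps. Pairs containing a step with $\alpha_t=1/n$ contribute at most $20J/n$. Pairs of unit steps contribute at most $J^22^{-n}$. So for fixed $J$ and large $n$, the right side of (1) is at most $CJ/n$, where $C$ is an absolute constant.

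*The projections can be neglected.* Let $\tilde z_i^t$ be the run on $\mathcal S$ with the projections removed and with $\xi$ set to $0$ in unit steps. Let $N$ count all draws of a $1$. For fixed $J$, the moment $\mathbb EN^2$ is bounded as $n\to\infty$, and

$$\max_{i,t}\|\tilde z_i^t\|\le\frac Nn\prod_t(1+\alpha_tL)\le e^{8J}\frac Nn.$$

The two runs on $\mathcal S$ coincide unless $e^{8J}N>n$ or a unit step draws a $1$. This event has probability $o(1)$. Put $v_t=\frac n2\,\mathbb E(\tilde z_1^t+\tilde z_2^t)$. By Cauchy–Schwarz, $n\epsilon\ge\|v_T\|-o(1)$.

*The mean grows exponentially in $J$.* In unit steps, $v_{t+1}=v_t-Mv_t$. In all other steps, $v_{t+1}=v_t-H_t(Mv_t-(1,0))$, which is Euler's method with step $1/n$ for a linear differential equation. Hence $v_T$ has a limit as $n\to\infty$, and this limit is continuous in $\mu\ge0$.

At $\mu=0$ the equation is $x'=1-y$, $y'=\rho x$, with $\rho=\eta_y/\eta_x$. Solving it shows that one round acts as follows.

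1. In the first schedule, $(x,y)\mapsto(-x/2,\,3-2y)$.
2. In the second, $\zeta\mapsto(1+\mathrm i)(2\mathrm i-\zeta)$, where $\zeta=x+\mathrm iy$.

In both cases the orbit of $0$ grows exponentially. Choose $J$ so that its $J$-th point has norm greater than $CJ$. Then choose $\mu>0$ small and finally $n$ large. This gives $\epsilon>CJ/n$, so (1) fails. ∎
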